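# A SPHERICAL FLOW SAMPLES FEASIBLE DESIGNS UNDER GAUSSIAN CONSTRAINTS THAT COUPLE EVERY POSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampler that edits a parent sequence under a feasibility mask can lose nearly the whole feasible set when the constraint involves all positions at once, and the exact mask is NP-hard to evaluate. We show that on random instances the feasible set can still be sampled almost uniformly, by an explicit policy that needs no training. The completions of a partly edited sequence lie on a product of two spheres. The policy scores a move by the feasible share of those spheres and searches exhaustively over only the last edits. We prove that this score is asymptotically exact for every randomly rotated predicate that meets a boundary condition. We verify that condition for sufficiently wide convex gates on additive traits with Gaussian weights.

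Take sequences of length $L$ over a fixed alphabet, a mutation budget $B$, and $m$ such traits, each confined to a band of width at least $\sigma$ that contains the parent. If $\sigma\le\sqrt B$ and $m/\sigma\le cL^{1/6}$, the sampler runs in time $L^{O(1+m^2/(\sigma\log L)^2)}$ with expected total variation error $O((m/\sigma+\log L)^{3/2}L^{-1/4})$. It solves, in polynomial time, instances on which every lookahead mask of depth $o(\sqrt B)$ emits only the parent. It also samples the Gaussian binary perceptron, symmetric or not, in polynomial time with up to $C\sqrt L\log L$ constraints for any constant $C$. Rejection sampling stops at $O(\log L)$. All guarantees are asymptotic and average-case.

## 1 INTRODUCTION

Many requirements on a designed protein are totals. Predicted stability, net charge and hydrophobicity each sum a contribution from every position, and a design is usable when all the totals lie in range. A campaign needs to draw diverse designs from the resulting feasible set. With many totals that set is an exponentially small part of the search space, and the parent may have no feasible neighbour.

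Anonymous (2027) study this difficulty for GFlowNets (Bengio et al., 2021) that edit a parent under a mask. Under one additive band, their local mask reaches 18 of 39,753 feasible designs. They prove that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time mask is sound and complete for every band. They then ask whether a flow could replace the search for feasible completions. Their learned flow correlates with the number of completions, but they neither establish that it is calibrated nor obtain a sampler that covers the feasible set. They leave sampling in this regime open.

We answer the question for Gaussian weights, with the number of simultaneous constraints allowed to grow polynomially. The flow we use is a volume. We replace the finite set of completions of a state by the spheres on which they lie, and measure the feasible share of those spheres. The completions match the spheres in their first two moments. Hypercontractivity bounds the effect of all higher moments, and the resulting errors are small enough to sum over a whole trajectory.

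Our first theorem concerns an arbitrary Borel predicate, randomly rotated. It bounds the sampler's error by one parameter of the predicate, its boundary cost, and shows that the flow is calibrated to the true number of completions (§3.1). The second theorem bounds that cost for wide convex gates on Gaussian traits, where the flow can also be computed in polynomial time (§3.2). Together they give reward-proportional sampling within a mutation budget, for rewards of bounded range (§3.3), including instances where lookahead masks fail (§3.4). They also give what is, to our knowledge, the first polynomial-time almost uniform sampler for the binary perceptron with polynomially many constraints (§3.5).

## 2 A SPHERICAL FLOW OVER THE CONSTRUCTION GRAPH

**Construction graph.** We use the setting of Anonymous (2027). The parent $a$ has length $L$ over an alphabet of size $v\ge2$, and $q=v-1$. A move substitutes one position that has not yet been edited. A predicate $\varphi$ defines the feasible set $F$, and $\mathcal B_B(a)$ is the Hamming ball of radius $B$.

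*Shell* $b$ consists of the $V_b=\binom Lb q^b$ designs at distance $b$ from $a$. A run first commits to a shell. A state $s$ carrying $b-r$ edits then has $r$ edits *to go*. We write $\mathcal C(s)$ for its completions in the shell and $h^*(s)$ for the feasible fraction of them. Choosing each child in proportion to $h^*$ samples the feasible part of the shell uniformly. This is the exact GFlowNet for an indicator reward and a uniform backward policy.

**Relaxing the completions.** Let $e(x)\in\mathbb R^{Lv}$ be the one-hot encoding, with basis vectors $e_{p,t}$. For $t\ne a_p$, put
$$d_p=\frac1q\sum_{t'\ne a_p}e_{p,t'}-e_{p,a_p},\qquad f_{p,t}=e_{p,t}-e_{p,a_p}-d_p .$$
The edit $(p,t)$ adds $d_p+f_{p,t}$ to the encoding. The first term records the position and the second the letter. For a state with unedited positions $U$, define
$$E_1(s)=\Big\{\sum_{p\in U}\alpha_pd_p:\ \sum_{p\in U}\alpha_p=0\Big\},\qquad E_2(s)=\operatorname{span}\{f_{p,t}:p\in U\}.$$
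Let $\Gamma(s)$ be the product of the orthogonal groups of these two spaces, acting as the identity on their orthogonal complement. When $v=2$ the second space is zero and we omit it throughout.

All completions of $s$ lie on one orbit $\Omega(s)$ of $\Gamma(s)$, which is a product of two spheres (Lemma 1). Suppose $\varphi(x)=\mathbf 1\{e(x)\in\mathcal A\}$ for a Borel set $\mathcal A\subseteq\mathbb R^{Lv}$. The *spherical flow* is
$$h(s)=\Pr_{Y\sim\mathrm{Unif}(\Omega(s))}(Y\in\mathcal A).$$
At the root we write $h_b(a)$ to show the shell.

**The policy.** Given a nonempty set $\mathcal S$ of shells and a depth $k\le\min\mathcal S$:

1. Draw $b\in\mathcal S$ with probability $V_bh_b(a)/\hat Z$, where $\hat Z=\sum_{b\in\mathcal S}V_bh_b(a)$.
2. While more than $k$ edits remain, move to a child $s'$ with probability proportional to $h(s')$.
3. With $k$ edits remaining, list $\mathcal C(s)$ and return a uniformly chosen feasible member.

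The run aborts if a step has nothing to choose. Intermediate states may be infeasible, but every returned design is feasible. We write $\pi$ for the output law, counting an abort as a separate outcome, and $F_{\mathcal S}$ for the feasible designs in the shells of $\mathcal S$. If $F_{\mathcal S}$ is empty, we count the total variation error as one.

**Relation to completion-aware sampling.** Weighting moves by a completion probability is the Doob transform that underlies twisted and grammar-constrained samplers (Zhao et al., 2024; Nie et al., 2026), and we do not claim that idea. Our contribution is the relaxation $h$ and the proof that it can replace $h^*$.

**Instances.** Our main examples have $m$ additive traits $W_i(x)=\sum_pw_i(p,x_p)$, written $W(x)=Ge(x)$. A design is feasible when $W(x)$ lies in a closed convex *gate* $A\subseteq\mathbb R^m$.

The *coarse part* of $G$ is its restriction to $(E_1(a)\oplus E_2(a))^\perp$. It determines $W(a)$ and the mean $\mu_b$ of $W$ over each shell. We call $G$ *generic* if, given the coarse part, its rows restricted to $E_1(a)\oplus E_2(a)$ are independent standard Gaussian vectors. Independent standard Gaussian weights are generic. They remain so after conditioning on a feasible parent, or after adding a common drift to all substitutions.

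Throughout, $v$ and a constant $K\ge1$ are fixed and $L$ is large. The positive constants $c,C$ depend only on $v$ and $K$ and may change between lines. Running times count real arithmetic operations and calls to a separation oracle for $A$.

## 3 RESULTS

### 3.1 Accuracy of the flow for a randomly rotated predicate

Fix any Borel set $\mathcal A_0$ and let $\mathcal A=O\mathcal A_0$, where $O$ is Haar distributed on $\Gamma(a)$. The root values $h_b(a)$ do not depend on $O$.

**Definition 1 (Boundary cost).** The predicate has *boundary cost at most $\Lambda$* on shell $b$ if $h_b(a)>0$ and, for every state $s$ with $1\le r\le b$ edits to go,
$$\mathbb E_O\sqrt{h(s)}\le h_b(a)\,e^{\Lambda\sqrt r/4}.$$

The condition implies that a state $r$ edits short of a typical feasible design has flow at least $e^{-\Lambda\sqrt r}$.

**Theorem 1 (Sampling and calibration).** *Let $2\le\Lambda\le L^{1/6}$, and put*
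$$k=\big\lceil(16\Lambda/\log L)^2\big\rceil,\qquad\varepsilon=\Lambda^{3/2}L^{-1/4}+e^{-\Lambda/10}.$$
*Suppose every $b\in\mathcal S$ satisfies $k\le b\le(1-\frac1{2v})L$ and has boundary cost at most $\Lambda$. Then:*

*(a) $\mathbb E_O\,d_{\rm TV}(\pi,\mathrm{Unif}(F_{\mathcal S}))\le C\varepsilon$.*

*(b) $\mathbb E_O\big|\,|F_{\mathcal S}|/\hat Z-1\big|\le C\varepsilon$.*

*(c) Fix $b\in\mathcal S$ and $k\le r\le b$. With probability at least $1-C\sqrt\varepsilon$ over $O$ and a run on shell $b$, the state visited with $r$ edits to go satisfies $|h(s)/h^*(s)-1|\le\sqrt\varepsilon$.*

The theorem assumes neither additivity nor convexity. Appendices B and C give the proof.

A rough count explains the depth. A state with $r$ edits to go has about $(L/r)^r$ completions, and this exceeds $e^{\Lambda\sqrt r}$ once $r$ is of order $(\Lambda/\log L)^2$. A left-to-right sampler with $r$ positions to go has only $v^r$ completions. The freedom to choose where to edit is what keeps the final search polynomial when $\Lambda=O(\log L)$.

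### 3.2 Convex gates on Gaussian traits

**Definition 2 (Room).** Let $0<\sigma\le\sqrt b$. The gate has *room $\sigma$* on shell $b$ if, for some $z$ with $|z-\mu_b|\le K\sqrt{b(m+\log L)}$, one of the following holds.

- **(Bands)** $A$ is a product of closed intervals, possibly unbounded, and contains $z+[-\sigma/2,\sigma/2]^m$.
- **(General gate)** $A\supseteq z+\sigma D$, where $D$ is the unit ball of a norm with $\mathbb E\|g\|_D\le1$ for $g\sim N(0,I_m)$.

The second case allows any number of facets and curved boundaries. For example, $D$ may be the Euclidean ball of radius $\sqrt m$. Applied to bands it would lose a factor $\sqrt{\log m}$, which the first case avoids.

**Theorem 2 (Efficient sampling).** *There is a constant $C_0$ with the following property. Let $G$ be generic and condition on its coarse part, on which $A$ and $\mathcal S$ may depend. Suppose*
$$\Lambda:=C_0(m/\sigma+\log L)\le L^{1/6},$$
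*and define $k$ and $\varepsilon$ as in Theorem 1. Suppose every $b\in\mathcal S$ satisfies $k\le b\le(1-\frac1{2v})L$ and the gate has room $\sigma$ on it. Then the policy can be implemented in time*
$$L^{C(1+m^2/(\sigma\log L)^2)}\tag{1}$$
*so that*
$$\mathbb E_G\,d_{\rm TV}(\pi,\mathrm{Unif}(F_{\mathcal S}))\le C(m/\sigma+\log L)^{3/2}L^{-1/4}.\tag{2}$$
*With probability at least $1-C\sqrt\varepsilon$, it also estimates $|F_{\mathcal S}|$ within a factor $1\pm C\sqrt\varepsilon$.*

Appendix D gives the proof. The time is polynomial whenever $m=O(\sigma\log L)$.

### 3.3 Mutation budgets and rewards

**Corollary 1.** *Let the weights $w_i(p,t)$ be independent standard Gaussians. Let $1\le B\le L$, $0<\sigma\le\sqrt B$ and $m/\sigma\le cL^{1/6}$. Confine each trait to a closed interval that has length at least $\sigma$, contains $W_i(a)$, and depends on the weights only through $W(a)$. Let the reward be any function with values in $[1/\tau,1]$, given by an oracle.*

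*There is an algorithm that always returns a member of $F\cap\mathcal B_B(a)$ and runs in $\tau$ times the time (1). Its expected total variation distance from the reward-proportional law on $F\cap\mathcal B_B(a)$ is at most $\tau$ times the bound (2).*

The reward may come from any fitness predictor. The floored and tempered reward of Anonymous (2027) has $\tau\approx6.3$. Appendix E gives the proof.

### 3.4 Comparison with local and lookahead masks

A depth-$j$ lookahead mask permits a move if at most $j$ further edits lead to a feasible design. Depth zero is the local mask. Consider a parent that passes each of many thresholds by a bounded margin.

**Proposition 1.** *Take independent standard Gaussian weights, fix $\Delta\ge0$, and require $W_i(x)\le W_i(a)+\Delta$ for all $i$. There is $\beta=\beta(\Delta)>0$ such that, with probability at least $1-2e^{-\beta m/2}$:*

*(a) every lookahead mask of depth less than $j=\lfloor\beta m/(2\log(vL))\rfloor$ reaches only the parent;*

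*(b) at most an $e^{-\beta m/2}$ fraction of $\mathcal B_B(a)\setminus\{a\}$ is feasible.*

*Proof.* For fixed $x\ne a$, the differences $W_i(x)-W_i(a)$ are independent centred Gaussians of variance at least 2. So $x$ is feasible with probability at most $\Pr(N(0,2)\le\Delta)^m=:e^{-\beta m}$. At most $(vL)^j\le e^{\beta m/2}$ designs lie within distance $j$ of $a$. A union bound gives (a), and Markov's inequality gives (b). □

At $m=\lceil\sqrt B\log L\rceil$, a mask needs depth of order $\sqrt B$ to leave the parent, and rejection needs $L^{\Omega(\sqrt B)}$ draws to find another feasible design. Corollary 1 with $\sigma=\sqrt B$ samples the same instances almost uniformly, in time polynomial in $L$ with an exponent independent of $B$.

### 3.5 Beyond sequence design: the binary perceptron

**Corollary 2.** *Fix a closed interval $I$ with nonempty interior, and let constants depend on $I$. Let $g_1,\dots,g_m$ be independent standard Gaussian vectors, with $m\le cL^{2/3}$, and put*
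$$F=\{x\in\{\pm1\}^L:\langle g_i,x\rangle/\sqrt L\in I\text{ for all }i\}.$$
*There is an algorithm that runs in time $L^C\exp(Cm^2/(L\log L))$ and samples $\mathrm{Unif}(F)$ with expected total variation error at most $C(m/\sqrt L+\log L)^{3/2}L^{-1/4}$. For $m=O(\sqrt L\log L)$ the time is polynomial and the error is $L^{-1/4+o(1)}$.*

The choices $I=[-\kappa,\kappa]$ and $I=[\kappa,\infty)$ give the symmetric and asymmetric perceptrons. Appendix E gives the proof.

## 4 DISCUSSION

For Gaussian traits and wide gates, a constraint that involves every position is compatible with efficient sampling. The running time is controlled by the number of constraints per unit of room, $m/\sigma$, measured against $\log L$. This is consistent with the hardness theorem of Anonymous (2027), which concerns exact masks on worst-case weights. Our sampler works on average and tolerates a vanishing error.

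The results have three limitations. First, the proof uses rotation invariance, so it does not cover integer weights, measured stability effects or the codebook tasks of that paper. Second, the constants are large and each move needs volume computations. We make no claim about speed at laboratory sizes. Third, the weights must be known, and the error is a fixed function of the parameters that we do not show how to reduce with more time.

Two questions remain. One is whether the same flow works for non-Gaussian weights. The other is whether $\sqrt L\log L$ is the true limit of polynomial-time sampling for the perceptron. Proposition 1 restricts only masks and rejection, and we prove no lower bound for general algorithms.

## A RELATED WORK

### A.1 Masks and completion probabilities

The construction graph, the lookahead masks and the proposal to replace search by a flow come from Anonymous (2027). Their polynomial exact masks cover constraints of bounded treewidth and a single additive threshold. Dang et al. (2026) and Sun & Meel (2026) compute or approximate completion probabilities for automaton constraints. The natural automaton for $m$ totals tracks all of them, so its size is exponential in $m$.

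### A.2 Integer points and the perceptron

Knapsack solutions can be sampled in polynomial time for a fixed number of constraints with nonnegative weights (Dyer, 2003; Morris & Sinclair, 2004). Those guarantees hold in the worst case, unlike ours. O'Donnell et al. (2019) count under many constraints with additive error, which does not resolve exponentially small feasible sets.

At small linear density, efficient algorithms find a solution of the perceptron (Kim & Roche, 1998; Abbe et al., 2022). Typical solutions at linear density are isolated (Perkins & Xu, 2021; Abbe et al., 2021; Gong & Li, 2026), and stable algorithms cannot reliably find isolated solutions (Gong et al., 2026). El Alaoui & Gamarnik (2024) rule out sampling of the symmetric model by stable algorithms and shallow circuits at every positive density. Corollary 2 is a positive result at vanishing density.

### A.3 Sources of the technique

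The closest argument is that of Klartag & Regev (2011). They show that a subset of the sphere keeps nearly the same measure on a random subspace. Their proof removes one dimension at a time and uses hypercontractivity in the manner of Kahn et al. (1988). We share both ingredients. Here the subspheres are selected adaptively by the sampler from a finite family, and the second harmonic cancels exactly, which is what permits $m\gg\sqrt L$. Conditioning an instance on a chosen solution is the planting method (Achlioptas & Coja-Oghlan, 2008), applied to samplers by El Alaoui et al. (2022).

### A.4 Position of this work

Table 1: Polynomial-time guarantees for the binary perceptron at fixed margin.

| Method | Output | Constraints |
|---|---|---|
| Dynamic programming over rounded totals | almost uniform | $O(1)$ |
| Rejection | uniform | $O(\log L)$ |
| Search algorithms of §A.2 | one solution, no uniformity guarantee | $cL$ |
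| Spherical flow (Gaussian weights) | almost uniform | $O(\sqrt L\log L)$ |

## B THE ERROR OF ONE STEP

Fix a shell $b\le(1-\frac1{2v})L$ and a state $s$ with $r\ge1$ edits to go. Let $U$ be its set of unedited positions and $N=|U|$. Then $N-r=L-b\ge L/(2v)$, so each nonzero $E_l(s)$ has dimension between $cL$ and $CL$.

### B.1 Geometry of the completions

**Lemma 1.** *Let $x\in\mathcal C(s)$ edit the further positions $T'\subseteq U$.*

*(i) We have $e(x)=\bar e(s)+y_1+y_2$. Here $\bar e(s)$ is independent of $x$ and orthogonal to $E_1(s)\oplus E_2(s)$, and $y_l\in E_l(s)$ has length $R_l(s)$, where*
$$R_1(s)^2=\frac vq\cdot\frac{r(N-r)}N,\qquad R_2(s)^2=r\Big(1-\frac1q\Big).$$

*(ii) Every polynomial of degree at most two has the same average over the encoded completions as over $\Omega(s)$.*

*(iii) Let $s'$ be a child of $s$ that edits position $p$. Then $E_l(s')$ has codimension at most $v$ in $E_l(s)$. The component of $y_l/R_l(s)$ orthogonal to $E_l(s')$ has length at most $r^{-1/2}$ if $p\in T'$, and at most $CL^{-1/2}$ otherwise.*

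*Proof.* Vectors belonging to different positions are orthogonal. Also $d_p\perp f_{p,t}$, $|d_p|^2=v/q$ and $|f_{p,t}|^2=1-1/q$. Take
$$\bar e(s)=e(s)+\frac rN\sum_{p\in U}d_p,\qquad y_1=\sum_{p\in U}\Big(\mathbf 1_{p\in T'}-\frac rN\Big)d_p,\qquad y_2=\sum_{p\in T'}f_{p,x_p}.$$
For $p\in U$ we have $\langle e(s),d_p\rangle=-1$ and $\langle e(s),f_{p,t}\rangle=0$. This gives (i).

For (ii), let $x$ be uniform. The indicator vector of $T'$ has covariance proportional to $I-\mathbf 1\mathbf 1^\top/N$, so $y_1$ is centred with scalar covariance on $E_1(s)$. Since $\sum_tf_{p,t}=0$, we have $\mathbb E[y_2\mid T']=0$, and the cross-covariance vanishes. The matrix $\sum_{p\in U}\sum_tf_{p,t}f_{p,t}^\top$ is the projection onto $E_2(s)$, so $y_2$ has scalar covariance there. The lengths in (i) fix both scalars. The uniform law on $\Omega(s)$ has the same moments.

For (iii), the complement of $E_1(s')$ in $E_1(s)$ is spanned by $d_p-N^{-1}\sum_{p'\in U}d_{p'}$. Its squared cosine with $y_1$ is $\frac{N-r}{r(N-1)}\le\frac1r$ if $p\in T'$, and $\frac r{(N-r)(N-1)}\le\frac CL$ otherwise. The complement of $E_2(s')$ in $E_2(s)$ is spanned by the $f_{p,t}$. The component of $y_2$ in it is $f_{p,x_p}$ if $p\in T'$, and zero otherwise. □

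### B.2 Harmonics

Norms below refer to uniform probability measures. Let $P_j$ be the zonal polynomial of degree $j$ on a sphere, normalised by $P_j(1)=1$. We suppress its dimension. We use three published facts.

- **Addition formula** (Müller, 1966). Let $\psi$ be square-integrable on a product of two unit spheres, and let $w_{ij}$ be the squared norm of its harmonic component of bidegree $(i,j)$. For a Haar pair of rotations $O$,
$$\mathbb E_O\,\psi(Ox)\psi(Oy)=\sum_{i,j}w_{ij}P_i(\langle x_1,y_1\rangle)P_j(\langle x_2,y_2\rangle).\tag{3}$$
- **Laplace's integral** (Müller, 1966). For unit vectors $x,y$ and a uniform unit vector $\omega\perp x$, we have $P_j(\langle x,y\rangle)=\mathbb E\langle x+\mathrm i\omega,y\rangle^j$. The bracket is extended bilinearly to complex vectors.
- **Hypercontractivity** (Beckner, 1992). For $\theta\in[0,1]$, multiplying degree-$j$ harmonics by $\theta^{j/2}$ is a contraction from $L^{1+\theta}$ to $L^2$ on every sphere. By Minkowski's inequality, the tensor product of two such operators is again a contraction.

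**Lemma 2 (High degrees).** *Let $\psi$ be $1/h$ times the indicator of a set of measure $h\ge e^{-H}$, where $H\ge1$. For $\theta\in[0,1]$,*
$$\sum_{i+j\ge3}w_{ij}\theta^{i+j}\le e^2(\theta H)^3e^{2\theta H}.$$

*Proof.* Hypercontractivity gives
$$\sum_{i,j}w_{ij}\theta^{i+j}\le\|\psi\|_{1+\theta}^2=h^{-2\theta/(1+\theta)}\le e^{2\theta H}.$$
This suffices if $\theta H\ge1$. Otherwise use $\theta^n\le(\theta H)^3H^{-n}$ for $n\ge3$, and apply the display at $1/H$. □

**Lemma 3 (Averaging over a subsphere).** *Let $E'\subseteq E$ be Euclidean spaces with $\dim E'\ge3$. Write $y=y_\parallel+y_\perp$, where $y_\perp\in E'$ and $y_\parallel$ is orthogonal to $E'$. Let $x$ be a unit vector. Let $Y$ be a unit vector with $Y_\parallel$ fixed and $Y_\perp$ uniform on a centred sphere of $E'$. Let $\omega\perp x$ be a uniform unit vector, and let $\eta$ be a coordinate of an independent uniform unit vector of $E'$.*

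*There is a complex random variable $\Theta$ such that $\mathbb EP_j(\langle x,Y\rangle)=\mathbb E\Theta^j$ for all $j$, and*
$$|\Theta|\le\min\{1,\ (|x_\parallel|+|\omega_\parallel|)(|Y_\parallel|+|\eta|)\}.$$

*Proof.* Put $z=x+\mathrm i\omega$, so that $\langle z,z\rangle=0$. Choose a phase with $z_\perp=e^{\mathrm i\alpha}(u+\mathrm iu')$, where $u\perp u'$ are real and $|u|\ge|u'|$. Then $\varrho=e^{\mathrm i\alpha}\sqrt{|u|^2-|u'|^2}$ satisfies $\varrho^2=\langle z_\perp,z_\perp\rangle$. Define
$$\Theta=\langle z_\parallel,Y_\parallel\rangle+\varrho\,|Y_\perp|\,\eta .$$
For real $z_\perp$, rotation invariance gives
$$\mathbb E\langle z_\perp,Y_\perp\rangle^{2n}=\langle z_\perp,z_\perp\rangle^n|Y_\perp|^{2n}\,\mathbb E\eta^{2n},$$
and odd moments vanish. These are polynomial identities, so they hold for complex $z_\perp$. The binomial theorem and Laplace's integral give the moment formula.

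Since $\varrho^2=-\langle z_\parallel,z_\parallel\rangle$, we have $|\varrho|\le|z_\parallel|\le|x_\parallel|+|\omega_\parallel|$. This gives the second bound. For the first, $\varrho=\langle z_\perp,y'\rangle$ for a real multiple $y'$ of $u$ with $|y'|\le1$. So $\Theta=\langle z,y\rangle$ for the real vector $y=Y_\parallel+|Y_\perp|\eta y'$, which has length at most one. As $x$ and $\omega$ are orthonormal, $|\Theta|\le1$. □

### B.3 The second moment

**Lemma 4 (One step).** *Let $\psi$ be as in Lemma 2, on $\Omega(s)$. Let $O$ be Haar on $\Gamma(s)$ and let $x$ be uniform in $\mathcal C(s)$. For $Y\in\Omega(s)$ specified below, with $O,x,Y$ independent, put $\chi=\mathbb E[\psi(Oe(x))\psi(OY)]$.*

*(a) Let $Y$ be uniform on $\Omega(s')$ for a uniform child $s'$. If $r\ge2$ and $H\le L^{2/3}$, then*
$$\chi\le1+\frac{CH^3e^{4H/r}}{r^2L}.$$

*(b) Let $Y=e(x')$ for a uniform $x'\in\mathcal C(s)$. If $r,H\le2L^{1/3}$ and $H\le(r\log L)/16$, then*
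$$\chi\le1+C\big(H^3L^{-3/2}+r^2L^{-3/4}\big).$$

*Proof.* Rescale the two spheres to unit radius and expand $\chi$ by (3). The constant term is 1. For fixed $Y$, a term with $i+j\in\{1,2\}$ is a polynomial in $e(x)$ of degree at most two, with mean zero on $\Omega(s)$. Its average over $x$ vanishes by Lemma 1(ii).

For the other terms, condition on $(x,s')$ in case (a) and apply Lemma 3 on each sphere, with $E'=E_l(s')$. In case (b), condition on $(x,x')$ and apply Laplace's integral. In both cases the $(i,j)$ term becomes $w_{ij}\mathbb E[\Theta_1^i\Theta_2^j]$, where $\theta=\max_l|\Theta_l|\le1$. Lemma 2 gives
$$\chi\le1+e^2\,\mathbb E\big[(\theta H)^3e^{2\theta H}\big].\tag{4}$$

Call $\zeta\ge0$ *small* if $\mathbb E e^{cL\zeta^2}\le2$ under the conditioning above. A uniform unit vector in dimension at least $cL$ has a small projection onto any subspace of dimension at most $v$. Constants of order $L^{-1/2}$ are small, and so are sums of boundedly many small variables.

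*(a)* Let $s'$ edit $p$ and let $x$ edit $T'$. The component $Y_\parallel$ equals that of any completion of $s'$, so $|Y_\parallel|\le r^{-1/2}$ by Lemma 1(iii). Lemmas 1(iii) and 3 now give, for a small $\zeta$,
$$\theta\le(\mathbf 1_{p\in T'}r^{-1/2}+\zeta)(r^{-1/2}+\zeta)\le2/r+2\zeta^2.$$
Because $H=o(L)$, we have $\mathbb E[\zeta^ne^{4H\zeta^2}]\le CL^{-n/2}$ for $0\le n\le6$. Also $\Pr(p\in T')=r/N\le Cr/L$. Using $r\le L$,
$$\mathbb E[\theta^3e^{2\theta H}]\le Ce^{4H/r}\Big(\frac rL\,r^{-3}+(rL)^{-3/2}\Big)\le\frac{Ce^{4H/r}}{r^2L}.$$
Substitute this into (4).

*(b)* Let $J$ count the positions of $U$ edited by both $x$ and $x'$. Their cosine on the first sphere is $(J-r^2/N)/(r-r^2/N)$, of absolute value at most $J/r+r/(N-r)$. On the second sphere the absolute value is at most $J/r$. Hence $\theta\le J/r+\zeta$ for a small $\zeta$, and
$$(\theta H)^3e^{2\theta H}\le C\,(J^3\log^3L+\zeta^3H^3)\,L^{J/8}e^{2\zeta H}.$$
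Since $H\le\sqrt L$, the event $J=0$ contributes at most $CH^3L^{-3/2}$. A union bound gives $\Pr(J\ge j)\le(r^2/N)^j$. As $r^2L^{1/8}/N=o(1)$, the event $J\ge1$ contributes at most
$$C\log^3L\sum_{j\ge1}j^3(r^2L^{1/8}/N)^j\le Cr^2L^{-3/4}.\qquad□$$

## C THE ERROR OF A TRAJECTORY

*Proof of Theorem 1.* First fix one shell $b$, and write $h(a)=h_b(a)$.

**Three laws.** Index states by the number of edits to go, so that a path is $(s_b=a,s_{b-1},\dots,s_k,x)$. We compare three joint laws of the rotation and the path.

- Under $\mathbb P$, the rotation $O$ is Haar. Independently, each state is a uniform child of the previous one and $x$ is uniform in $\mathcal C(s_k)$.
- $\mathbb Q$ is $\mathbb P$ conditioned on $\varphi(x)=1$. Its density with respect to $\mathbb P$ is $\varphi(x)/h(a)$.
- Under $\mathbb P^\pi$, the rotation is Haar and the path follows the policy.

Let $\mathcal F_r$ be generated by $s_b,\dots,s_r$ and the coset $\Gamma(s_r)O$. Under $\mathbb P$ and given $\mathcal F_r$, the set $\mathcal A$ is a Haar $\Gamma(s_r)$-rotation of a fixed set, and $x$ is independently uniform in $\mathcal C(s_r)$. Thus $h(s_r)=\mathbb P(\varphi(x)=1\mid\mathcal F_r)$. It follows that $h(s_r)>0$ almost surely under $\mathbb Q$, and that
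$$\mathbb E_{\mathbb Q}\,h(s_r)^{-1/2}=\frac{\mathbb E_{\mathbb P}\sqrt{h(s_r)}}{h(a)}\le e^{\Lambda\sqrt r/4}.\tag{5}$$

**The likelihood ratio.** For $r>k$, let $Z_r$ be the average of $h(s')/h(s_r)$ over the children $s'$ of $s_r$. Let $Z_k=h^*(s_k)/h(s_k)$. Relative to a uniform choice, the policy weights the step from $s_r$ by $h(s_{r-1})/(h(s_r)Z_r)$. It weights the final choice by $\varphi(x)/(h(s_k)Z_k)$. The flows telescope, giving
$$\frac{d\mathbb Q}{d\mathbb P^\pi}=\prod_{r=k}^bZ_r\qquad\mathbb Q\text{-almost surely}.$$
By Jensen's inequality,
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P^\pi)\le\sum_{r=k}^b\mathbb E_{\mathbb Q}\log\chi_r,\qquad\chi_r:=\mathbb E_{\mathbb Q}[Z_r\mid\mathcal F_r]=\frac{\mathbb E_{\mathbb P}[\varphi(x)Z_r\mid\mathcal F_r]}{h(s_r)}.$$
The last expression is the quantity $\chi$ of Lemma 4, in case (a) for $r>k$ and case (b) for $r=k$.

**Summing the errors.** Put $H_r=\Lambda\sqrt r$, so that $2\le H_r\le L^{2/3}$.

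First consider the event $h(s_r)<e^{-H_r}$. We always have $\chi_r\le1/h(s_r)$, and $y\le H_re^{(y-H_r)/2}$ for $y\ge H_r$. Apply this with $y=\log(1/h(s_r))$ and use (5). These events contribute at most
$$\sum_{r\ge1}H_re^{-H_r/4}\le Ce^{-\Lambda/5}.$$

On the complementary event with $r>k$, Lemma 4(a) gives
$$\log\chi_r\le\frac{C\Lambda^3e^{4\Lambda/\sqrt r}}{L\sqrt r}.$$
The exponential is at most $L^{1/4}$ by the choice of $k$, and at most $e^4$ once $r\ge\Lambda^2$. The sum over $r>k$ is therefore at most $C(\Lambda^4L^{-3/4}+\Lambda^3L^{-1/2})$.

At $r=k$ we have $k,H_k\le2\Lambda^2\le2L^{1/3}$ and $H_k\le(k\log L)/16$. Lemma 4(b) contributes at most $C(\Lambda^6L^{-3/2}+\Lambda^4L^{-3/4})$.

Since $\Lambda\le L^{1/6}$, these bounds add up to
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P^\pi)\le C(\Lambda^3L^{-1/2}+e^{-\Lambda/5})\le C\varepsilon^2.$$
Pinsker's inequality gives $d_{\rm TV}(\mathbb Q,\mathbb P^\pi)\le C\varepsilon$.

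**Parts (a) and (b).** Mix both laws over $b$ with the weights $V_bh_b(a)/\hat Z$, which do not depend on $O$. The distance remains at most $C\varepsilon$. Under the mixture of the laws $\mathbb Q$, the pair $(O,x)$ has density $\mathbf 1\{x\in F_{\mathcal S}\}/\hat Z$ with respect to Haar measure times counting measure. Therefore
$$\mathbb E_O\Big[\pi(\text{abort})+\sum_x\Big|\pi(x)-\frac{\mathbf 1\{x\in F_{\mathcal S}\}}{\hat Z}\Big|\Big]\le C\varepsilon.$$
Comparing total masses for each $O$ gives (b). Replacing $\hat Z$ by $|F_{\mathcal S}|$ changes the sum by at most $\big||F_{\mathcal S}|/\hat Z-1\big|$, which gives (a).

**Part (c).** Let $\mathbb Q_r$ give $(O,s_b,\dots,s_r)$ density $h(s_r)/h(a)$ with respect to $\mathbb P$, and then follow the policy. The same telescoping gives $d\mathbb Q/d\mathbb Q_r=\prod_{j=k}^rZ_j$. The bounds above then give $d_{\rm TV}(\mathbb Q,\mathbb Q_r)\le C\varepsilon$. Under $\mathbb Q$, the same variables have density $h^*(s_r)/h(a)$. Hence
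$$\mathbb E_{\mathbb Q}\,|1-h(s_r)/h^*(s_r)|\le C\varepsilon.$$
Apply Markov's inequality, and pass from $\mathbb Q$ to $\mathbb P^\pi$ at a further cost of $C\varepsilon$. □

## D THE BOUNDARY COST OF A CONVEX GATE

Assume the hypotheses of Theorem 2 with $C_0\ge3$, so that $m\le L^{2/3}$. Let $G_l$ be the restriction of $G$ to $E_l(a)$, and let $n_l=\dim E_l(a)$. Call $G$ *regular* if all $m$ singular values of each $G_l/\sqrt{n_l}$ lie in $[1/2,2]$.

The singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). So $G$ is regular except with probability $e^{-cL}$.

**Proposition 2.** *Fix a regular $G$ and take $\mathcal A_0=G^{-1}(A)$. If $A$ has room $\sigma$ on shell $b$, then the boundary cost on that shell is at most $C(m/\sigma+\log L)$.*

Translate so that $\mu_b=0$, and put $M=m+\log L$. The point $z$ of Definition 2 then satisfies $|z|^2\le K^2bM$.

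### D.1 The density of the traits

For radii $\rho=(\rho_1,\rho_2)$, let $\nu_\rho$ be the density of $\rho_1G_1U_1+\rho_2G_2U_2$, where the $U_l$ are independent uniform unit vectors. Write $\nu$ for the case $\rho_l=R_l(a)$, and use the same symbol for its measure. Thus $h(a)=\nu(A)$.

We use two facts from Prékopa (1973). Linear images and convolutions of log-concave laws are log-concave. Such a law gives $\frac12S+\frac12S'$ mass at least the geometric mean of the masses of the convex sets $S$ and $S'$.

**Lemma 5.** *(i) If $R_l(a)/\gamma\le\rho_l\le R_l(a)$ for each $l$, then $\nu_\rho\le\gamma^{2m}\nu$.*

*(ii) We have $\nu\le(C/\sqrt b)^m$ everywhere, and $\nu(w)\ge(c/\sqrt b)^me^{-C|w|^2/b}$ when $|w|^2\le cbL$.*

*(iii) For every $y$, every $\lambda\in[0,1]$ and $|w|^2\le cbL$,*
$$\nu((1-\lambda)y+\lambda w)\ge\nu(y)\exp\big(-C\lambda(m+|w|^2/b)\big).$$

*Proof.* The vector $G_lU_l$ has the law of $(G_lG_l^\top)^{1/2}u$, where $u\in\mathbb R^m$ has density proportional to $(1-|u|^2)_+^{(n_l-m-2)/2}$. This density is log-concave and decreases along rays. Shrinking a summand by a factor of at most $\gamma$ therefore raises its density by a factor of at most $\gamma^m$. Convolving gives (i).

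The normalising constant of the density of $u$ is a ratio of sphere areas, and lies between $(cL)^{m/2}$ and $(CL)^{m/2}$. Also $b/(2v)\le R_1(a)^2\le2b$. By regularity, the first summand satisfies both bounds in (ii). The second summand has mean squared length at most $4bm$, so half its mass lies within squared distance $8bm$ of the origin. Convolving with it preserves both bounds, with new constants.

Finally, log-concavity gives $\nu((1-\lambda)y+\lambda w)\ge\nu(y)(\nu(w)/\max\nu)^\lambda$. Now (iii) follows from (ii). □

### D.2 Proof of Proposition 2

Fix $s$ with $r$ edits to go. For $Y$ uniform on $\Omega(s)$, put
$$\mu=GO^{-1}\bar e(s),\qquad\xi=GO^{-1}(Y-\bar e(s)),$$
so that $h(s)=\Pr(\mu+\xi\in A\mid O)$. We record the laws of these vectors.

By Lemma 1(i), $\bar e(s)-\bar e(a)$ lies in $E_1(a)\oplus E_2(a)$ and is orthogonal to each $E_l(s)$. Pythagoras' theorem shows that, averaged over $O$:

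- $\mu$ has the law $\nu_\rho$ with $\rho_l^2=R_l(a)^2-R_l(s)^2$;
- $\mu+2\xi$ has the law $\nu_\rho$ with $\rho_l^2=R_l(a)^2+3R_l(s)^2$.

Here $R_l(s)^2/R_l(a)^2\le2vr/b$.

Given $O$, the law of $\xi$ is log-concave, by the density formula in Lemma 5. For every convex function $\Psi$ it also satisfies
$$\mathbb E[\Psi(\xi)\mid O]\le\mathbb E\Psi(C\sqrt r\,g),\qquad g\sim N(0,I_m).\tag{6}$$
To see this, write a uniform unit vector of $E_l(s)$ as the conditional mean of $g_l/\mathbb E|g_l|$ given the direction of a standard Gaussian vector $g_l$. Jensen's inequality replaces $\xi$ by a centred Gaussian vector. Its covariance is at most $CrI_m$, because $\|G_l\|\le C\sqrt L$ and $\dim E_l(s)\ge cL$. Adding an independent centred Gaussian vector gives (6).

We also use $r/b\le\sqrt{r/b}\le\sqrt r/\sigma$ throughout.

**General gates.** By (6) and Markov's inequality, $\xi$ lies in $D_r=C\sqrt r\,D$ with conditional probability at least $1/2$. Log-concavity, applied to $A-\mu$ and $D_r$, gives
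$$\sqrt{h(s)}\le\sqrt2\,\Pr(\mu+2\xi\in A+D_r\mid O).$$
Put $\gamma=1+3vr/b$. Lemma 5(i) applies to $(\mu+2\xi)/\gamma$, so
$$\mathbb E\sqrt{h(s)}\le\sqrt2\,\gamma^{2m}\,\nu\big((A+D_r)/\gamma\big).$$

Choose $\delta=C\sqrt r/\sigma$ large enough that $D_r\subseteq\delta(A-z)$ and $\delta\ge2(\gamma-1)$. By convexity, the map
$$y\mapsto\frac{\gamma y+\delta z}{1+\delta}$$
sends $(A+D_r)/\gamma$ into $A$. Its Jacobian is at least $(1+\delta)^{-m}$. It has the form $(1-\lambda)y+\lambda w$, where $\lambda=\frac{1+\delta-\gamma}{1+\delta}\le\min(1,\delta)$ and $|w|\le2|z|$. Changing variables and applying Lemma 5(iii) gives
$$\nu\big((A+D_r)/\gamma\big)\le(1+\delta)^me^{C\lambda M}\nu(A).$$
Since $\lambda M\le\delta m+\log L$, we conclude that
$$\mathbb E\sqrt{h(s)}\le h(a)\exp\big(C(m\sqrt r/\sigma+\log L)\big).\tag{7}$$
Also $h(a)>0$, because $z$ is interior to $A$ and $\nu$ is positive near $z$.

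**Bands.** Integrating Lemma 5(ii) over the cube around $z$ gives
$$h(a)\ge(c\sigma/\sqrt b)^me^{-CM}\ge\exp\big(-C(m\sqrt b/\sigma+\log L)\big)\ge e^{-CL^{2/3}}.\tag{8}$$
Let $c_1$ be a small constant, chosen below. For $r\ge c_1b$, inequality (7) follows from (8) and $h(s)\le1$. So assume $r<c_1b$, and put $\lambda=\sqrt{r/b}\le1/2$.

If $\mu\notin A$, separate it from $A$ by the supporting hyperplane at its nearest point. Applying (6) to exponentials of linear functions gives
$$\sqrt{h(s)}\le\exp(-c_2\operatorname{dist}(\mu,A)^2/r),$$
where $c_2$ does not depend on $c_1$. Let $t_1,\dots,t_m\ge0$ be independent, with $\Pr(t_i\ge u)=e^{-c_2u^2/r}$. Let $A_t$ be obtained from $A$ by widening band $i$ by $t_i$ on each side. The right side of the last display equals $\Pr_t(\mu\in A_t)$. For small $c_1$, Lemma 5(i) therefore gives
$$\mathbb E\sqrt{h(s)}\le e^{Cmr/b}\,\mathbb E_t\,\nu(A_t).\tag{9}$$

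We now contract $A_t$ into $A$. Let $\Phi_i$ map the interval of half-width $\sigma/2+t_i$ about $z_i$ linearly onto the interval of half-width $\sigma/2$ about $z_i$. Extend it continuously with slope one. The product map $\Phi$ sends $A_t$ bijectively onto $A$. It moves each point by at most $|t|$, and its Jacobian is at least $\prod_i(1+2t_i/\sigma)^{-1}$.

The map $y\mapsto(1-\lambda)\Phi(y)+\lambda z$ also sends $A_t$ injectively into $A$. It equals $(1-\lambda)y+\lambda w$, where
$$w=z+\frac{1-\lambda}\lambda(\Phi(y)-y),\qquad|w|^2/b\le2K^2M+2|t|^2/r.$$
When $|t|^2\le crL$, a change of variables and Lemma 5(iii) give
$$\nu(A_t)\le h(a)\,(1-\lambda)^{-m}e^{C\lambda M}\prod_i(1+2t_i/\sigma)\,e^{C\lambda t_i^2/r}.$$

The variables $t_i^2/r$ are independent exponentials of rate $c_2$. Choose $c_1$ so that the coefficient $C\lambda$ of $t_i^2/r$ is at most $c_2/2$. Each factor of the product then has mean at most $1+C\lambda+C\sqrt r/\sigma$. The event $|t|^2>crL$ has probability $e^{-\Omega(L)}$, which is less than $h(a)$ by (8). Substituting into (9) proves (7) for bands.

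Since $r\ge1$, inequality (7) gives the stated boundary cost in both cases. □

### D.3 Evaluating the flow

*Proof of Theorem 2.* Given the coarse part, $G$ has the same law as $GO^{-1}$ for an independent Haar $O\in\Gamma(a)$. Take $C_0$ at least as large as the constant in Proposition 2. Theorem 1 then applies to every regular $G$, and $e^{-\Lambda/10}\le L^{-1/4}$. Averaging over $G$ proves (2) for the policy with exact flows. Theorem 1(b) and Markov's inequality give the counting claim for $\hat Z$.

It remains to compute $h$. The projection of a uniform unit vector of $\mathbb R^n$ onto a subspace of dimension $n-2$ is uniform in the unit ball of that subspace. The restriction of $G$ to $E_l(s)$ has rank at most $m$, so it factors through such a projection. Hence $h(s)$ is the relative volume of a convex subset of a product of two unit balls, and that subset has a separation oracle.

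In polynomial time, the shallow-cut ellipsoid method either certifies that this relative volume is at most $e^{-L}$, or finds concentric inner and outer ellipsoids with polynomial ratio (Grötschel et al., 1988). In the second case, the algorithm of Dyer et al. (1991) approximates the volume to any inverse-polynomial relative error in polynomial time. So we can compute $\tilde h$ with
$$|\tilde h-h|\le L^{-3}h+e^{-L},$$
except with probability $L^{-5}$. A run needs $O(L^2)$ such estimates.

Definition 1 at $r=b$ gives
$$h_b(a)\ge e^{-\Lambda\sqrt b/2}.\tag{10}$$
So the estimates change $\hat Z$ and the shell probabilities by a factor $1+O(L^{-3})$. They change a later step by $O(L^{-3})$ in total variation whenever some child has flow at least $e^{-L^{2/3}}$. By (5), all states on the path have flow at least this large, except with probability $C\varepsilon$ under $\mathbb Q$. The same then holds under the exact policy. Coupling the two policies step by step adds $C\varepsilon+O(L^{-2})$ to the error.

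The final enumeration lists at most $(vL)^k$ designs, and $k\le C(1+m^2/(\sigma\log L)^2)$. This gives (1). □

## E BALLS, REWARDS AND THE PERCEPTRON

*Proof of Corollary 1.* We apply Theorem 2 with room $\sigma/4$, and use the resulting $\Lambda$, $k$ and $\varepsilon$. Put $b_0=\min(B,\lfloor L/4\rfloor)$. If $b_0<2k$, then $B=b_0$, and we enumerate the whole ball within the time (1). Otherwise let $\mathcal S$ consist of the shells with
$$b_0/2\le b\le\min\big(B,(1-\tfrac1{2v})L\big).$$

**Room.** These shells have $b\ge k$ and $b\ge B/10$, so $\sigma/4\le\sqrt b$. In each band choose an interval of length $\sigma/4$ containing $W_i(a)$, and let $z$ be the vector of their centres. Then $|z-W(a)|\le\sqrt{bm}$.

We have $\mu_b-W(a)=(b/L)\,G\sum_pd_p$. The vector $G\sum_pd_p$ depends only on the coarse part, and has independent centred Gaussian entries of variance at most $2L$. Its squared length is at most $CL(m+\log L)$, except with probability $1/L$. On that event every shell in $\mathcal S$ has room $\sigma/4$, with an absolute constant $K$.

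**Omitted shells.** For $b<b_0$ we have $V_b/V_{b+1}\le4b_0/(3L)\le1/3$. By (10),
$$\frac1{\hat Z}\sum_{b<b_0/2}V_b\le2\Big(\frac{4b_0}{3L}\Big)^{b_0/2}e^{\Lambda\sqrt{b_0}/2}.$$
If $b_0\le\sqrt L/2$, then $\Lambda\le\sqrt{b_0}(\log L)/16$ and $b_0\ge2$ bound this by $2L^{-7/16}$. If $b_0>\sqrt L/2$, then $\Lambda=o(\sqrt{b_0})$ and the bound is $e^{-c\sqrt L}$.

Suppose shells above $(1-\frac1{2v})L$ were omitted. They contain at most $v^Le^{-cL}$ designs, by Hoeffding's inequality. In that case $\mathcal S$ contains a largest shell, so (10) gives $\hat Z\ge v^Le^{-L^{2/3}}/(L+1)$.

By Theorem 1(b), $|F_{\mathcal S}|\ge\hat Z/2$ except with probability $C\varepsilon$. The omitted shells therefore add only $C\varepsilon$ to the expected error.

**Rewards.** Accept each returned design with probability equal to its reward. Stop at the first acceptance, and return the parent if $\lceil2\tau\log L\rceil$ runs give none.

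For a fixed instance, let $\delta$ be the distance of one run from $\mathrm{Unif}(F\cap\mathcal B_B(a))$. If $\delta\le1/(2\tau)$, each run is accepted with probability at least $1/(2\tau)$, and an accepted design is within distance $2\tau\delta$ of the target law. The error is then at most $2\tau\delta+1/L$. This bound is trivial for larger $\delta$. Taking expectations completes the proof. □

*Proof of Corollary 2.* Take $v=2$, any fixed parent, and weights $w_i(p,\pm1)=\pm g_{ip}/\sqrt2$. Each row of $G$ is a standard Gaussian vector in the span of the $d_p$, so $G$ is generic. The gate is the product of $m$ copies of $\sqrt{L/2}\,I$. It contains a cube of side $c\sqrt L$ whose centre has length at most $C\sqrt{Lm}$.

Here $\mu_b=(1-2b/L)W(a)$, and $|W(a)|^2\le CL(m+\log L)$ except with probability $1/L$. On that event every shell with $L/4\le b\le3L/4$ has room $c\sqrt L$, for a constant $K$ depending on $I$. Apply Theorem 2 to these shells.

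The other shells contain at most $2^Le^{-cL}$ designs, while (10) gives $\hat Z\ge2^{L-1}e^{-L^{2/3}}$. By Theorem 1(b), omitting them adds at most $C\varepsilon$ to the expected error. Substituting $\sigma=c\sqrt L$ into (1) and (2) gives the result. □
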